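# The Size of Dimension-Free Idempotent Expansions for Switched Linear-Quadratic Stochastic Control

Claude

*Autonomous unpublished manuscript*

*Abstract*—Kaise and McEneaney represent the time-discretized value of a stochastic control problem as an infimum over a continuum of functions. We consider switched linear-quadratic problems with uniformly bounded coefficients, the noise coefficient being measured in Hilbert–Schmidt norm. We fix the control dimension and the numbers of modes, terminal forms and multiplicative noise channels. Then $\exp(C\varepsilon^{-2})$ terms of the expansion give accuracy $\varepsilon(1+|x|^2)$, whatever the state dimension, the noise dimension and the time step. In the worst case over this class, $\exp(c\varepsilon^{-2})$ terms are necessary, even if arbitrary quadratics are allowed. We also find the sharp growth rates when the noise dimension is bounded.

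## I. Introduction

Idempotent methods store a value function as a pointwise minimum or maximum of simple functions, and their usefulness depends on how many functions are needed. In deterministic control, the basis methods of [2], [8] use quadratics with a common Hessian. Gaubert, McEneaney and Qu [10] showed that such expansions need on the order of $\varepsilon^{-n/2}$ terms for accuracy $\varepsilon$ in dimension $n$. The method of [14] instead indexes its quadratics by switching sequences, whose number does not involve $n$.

Kaise and McEneaney [12] carried the second approach over to controlled diffusions. They proved that a time discretization converges, and that the discrete value has an expansion generated by an idempotent distributed dynamic programming principle (IDDPP). The indices are now strategies reacting to the noise, so they form a continuum after a single step. A projection onto finitely many terms is proposed in [12], and the estimation of its error is left open. Discretizing the noise gives a finite index set, but its size is doubly exponential in the number of steps and depends on the size of the noise grid. Pruning was developed further in [15]. Akian and Fodjo [1] limit the number of terms by a sample size, without a bound on the sample size required for a given accuracy. Dimension-free complexity bounds are available for strongly convex stochastic dynamic programs [5], but switching destroys that convexity. We know of no earlier dimension-free bound on the size of stochastic idempotent expansions.

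We obtain such bounds, together with matching lower bounds, for switched linear-quadratic problems with bounded coefficients and finitely many terminal forms. The index set of [12] can be replaced by a subset with $\exp(C\varepsilon^{-2})$ elements. The constant does not depend on the state dimension, the noise dimension or the time step, and so the bound passes to continuous time. If the noise dimension is bounded and the continuum-valued control has dimension $p\ge1$, the exponent $2$ drops to $2p/(p+2)$. With bounded noise dimension and switching alone, the logarithm of the number of terms is $\varepsilon^{-o(1)}$, and we determine that rate as well. We also give an error estimate for an IDDPP that is pruned at every step. Some restriction on the data is unavoidable, since we show that no dimension-free bound holds under the general hypotheses of [12].

For the upper bounds, we expand the cost of a strategy in iterated sums, in the manner of a Chen–Fliess series [9]. This places all the quadratics in a rapidly convergent sum of convex sets, to which classical entropy estimates apply. The lower bounds extend to quadratics the classical fact that a polytope close to a Euclidean ball has exponentially many facets [3]. The main work there is to produce a high-dimensional, nearly Euclidean norm inside a value function when the noise is scalar.

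## II. Problem Definition and Main Theorem

We scale the time horizon to $[0,1]$. Let $\mathcal Q$ be the space of functions $q(x)=x^TQx+\beta^Tx+c$ on $\mathbb R^n$, with $Q$ symmetric. We give it the norm $\|q\|=\|Q\|+|\beta|+|c|$, where $\|Q\|$ is the operator norm. Thus $|q(x)|\le\|q\|(1+|x|^2)$.

Let $B$ be an $l$-dimensional Brownian motion. The controls $u_s\in U$ and $\mu_s\in\mathcal M=\{1,\dots,M\}$ are progressively measurable, and the state satisfies
$$d\xi_s=\big(A_0^{\mu_s}\xi_s+b^{\mu_s}(u_s)\big)ds+\sum_{a=1}^{\min(\nu,l)}A_a^{\mu_s}\xi_s\,dB^a_s+\sigma^{\mu_s}(u_s)\,dB_s,\qquad \xi_t=x\in\mathbb R^n. \tag{1}$$
With running cost $L(x,u,m)=L^m(x)+c^m(u)$ and terminal cost $\Psi=\min_{j\le J}\psi_j$, the value function is
$$V(t,x)=\inf_{u,\mu}\mathbf E\Big[\int_t^1L(\xi_s,u_s,\mu_s)\,ds+\Psi(\xi_1)\Big].$$
We assume the following.

(H1) $U$ is a nonempty compact subset of $[0,1]^p$. It is a single point if $p=0$.

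(H2) $L^m,\psi_j\in\mathcal Q$, and $\|A_a^m\|,\|L^m\|,\|\psi_j\|\le\Lambda$.

(H3) The functions $b^m,\sigma^m,c^m$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz on $U$. For $\sigma^m$ we use the Hilbert–Schmidt norm.

Neither convexity nor nondegeneracy is assumed. After rescaling, the quadratic model of [12, Section V] with finitely many terminal forms is a special case with $\nu=0$.

Fix $\Lambda,M,J,p,\nu$ and $l_0\in\{1,2,\dots,\infty\}$. Let $\mathcal P$ be the class of all problems satisfying (H1)–(H3) with $n$ arbitrary and $l\le l_0$. The letters $c,C$ denote positive constants depending only on these fixed parameters, and $\asymp$ denotes equality up to such constants.

Let $\Delta=1/N$, $t_k=k\Delta$ and $w_i=B_{t_{i+1}}-B_{t_i}$. The Euler scheme for (1) is $\xi_{i+1}=\xi_i+f^\Delta(\xi_i,u_i,m_i,w_i)$, where
$$f^\Delta(x,u,m,w)=(A_0^mx+b^m(u))\Delta+\sum_{a\ge1}A_a^mx\,w^a+\sigma^m(u)w.$$
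By (H2) and (H3),
$$\mathbf E\big[1+|x+f^\Delta(x,u,m,w_i)|^2\big]\le(1+C\Delta)(1+|x|^2). \tag{2}$$
The discrete value is given by $V^N(1,\cdot)=\Psi$ and $V^N(t_k,\cdot)=FV^N(t_{k+1},\cdot)$, with
$$F\phi(x)=\inf_{u,m}\big\{L(x,u,m)\Delta+\mathbf E\,\phi(x+f^\Delta(x,u,m,w_k))\big\}.$$

Let $Z_k$ be the set of strategies $z=(u_k,m_k,\dots,u_{N-1},m_{N-1},j)$. Here $(u_i,m_i)$ is a Borel function of $w_k,\dots,w_{i-1}$, and the terminal index $j$ is a Borel function of $w_k,\dots,w_{N-1}$. This is the index set of [12] with its recursive definition unfolded. For the scheme started from $\xi_k=x$, put
$$g_k^N(x,z)=\mathbf E\Big[\sum_{i=k}^{N-1}L(\xi_i,u_i,m_i)\Delta+\psi_j(\xi_N)\Big]. \tag{3}$$
Each $\xi_i$ is affine in $x$, so $g_k^N(\cdot,z)\in\mathcal Q$. Theorems 4.3 and 2.3 of [12] give
$$V^N(t_k,x)=\inf_{z\in Z_k}g_k^N(x,z),\qquad V^N\to V\ \text{ locally uniformly}. \tag{4}$$

We measure the size of an expansion in two ways. Let $K^+(\varepsilon)$ be the least $K$ such that, for every problem in $\mathcal P$ and all $N$ and $k$, some set $\widehat Z\subset Z_k$ with at most $K$ elements satisfies
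$$0\le\min_{z\in\widehat Z}g_k^N(x,z)-V^N(t_k,x)\le\varepsilon(1+|x|^2)\qquad\forall x\in\mathbb R^n. \tag{5}$$
Let $K^-(\varepsilon)$ be the least $K$ such that, for every problem in $\mathcal P$, some $q_1,\dots,q_K\in\mathcal Q$ satisfy
$$\big|\min_iq_i(x)-V(0,x)\big|\le\varepsilon\qquad\text{for }|x|\le1.$$
In the second definition the $q_i$ are arbitrary. They need not come from strategies, lie above $V$, or have bounded coefficients.

**Theorem 2.1:** Let $\Lambda\ge10$ and $J\ge2$, and let $K$ be either $K^+$ or $K^-$. The following hold as $\varepsilon\to0$.

(a) If $l_0=\infty$, then $\log K(\varepsilon)\asymp\varepsilon^{-2}$.

(b) If $l_0<\infty$ and $p\ge1$, then $\log K(\varepsilon)\asymp\varepsilon^{-2p/(p+2)}$.

(c) If $l_0<\infty$, $p=0$ and $M\ge2$, then $\log\log K(\varepsilon)\asymp\log(1/\varepsilon)/\log\log(1/\varepsilon)$. If also $\nu=0$, then
$$\log\log K(\varepsilon)=(\log M+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

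The upper bounds are proved in Sections III and IV, and they hold for all $\Lambda$ and $J$. The lower bounds are proved in Section V, by examples whose dimension grows as $\varepsilon\to0$. These examples have $\nu=0$, positive-definite running Hessians and two convex terminal forms, so they belong to the model of [12, Section V]. Those for (b) and (c) have scalar noise.

## III. Entropy of the Expansion

Let $\mathcal G_k=\{g_k^N(\cdot,z):z\in Z_k\}$, and let $\mathcal N(\mathcal S,\eta)$ be the least number of closed balls of radius $\eta$ that cover a set $\mathcal S$. Let $\mathcal K\subset\mathbb R^n$ be the closed absolutely convex hull of
$$\{b^m(u),\ \sigma^m(u)\theta\ :\ m\in\mathcal M,\ u\in U,\ |\theta|\le1\}.$$
It lies in the ball of radius $\Lambda$. Its support function is
$$h_{\mathcal K}(y)=\max_{m,u}\max\{|y^Tb^m(u)|,\ |\sigma^m(u)^Ty|\}.$$
Set $\kappa=1$ if $\nu=0$, and $\kappa=1/2$ otherwise.

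**Lemma 3.1:** The set $\mathcal G_k$ is contained in a Minkowski sum
$$\sum_{r=0}^{2N}\ \sum_{\alpha=1}^{n_r}a_r\,\mathcal C_{r,\alpha},\qquad a_r=\frac{C(2\Lambda)^r}{(r!)^\kappa},\qquad n_r\le C(r+1)\big((\nu+1)M\big)^r. \tag{6}$$
Each $\mathcal C_{r,\alpha}$ is the image of $[-1,1]$ or of $\mathcal K$ under a linear map into $\mathcal Q$ of norm at most one. In particular, $\|q\|\le C$ on $\mathcal G_k$.

*Proof:* Fix $z\in Z_k$. A letter is a pair $\lambda=(a,m)$ with $0\le a\le\min(\nu,l)$ and $m\in\mathcal M$. Put $A_\lambda=A_a^m$ and $w_s^0=\Delta$. For an adapted sequence $Y$, define
$$(I_\lambda Y)_i=\sum_{s=k}^{i-1}Y_s\mathbf 1_{\{m_s=m\}}w_s^a.$$
For a word $\omega=\lambda_1\cdots\lambda_r$ of length $|\omega|=r$, let $A_\omega=A_{\lambda_1}\cdots A_{\lambda_r}$ and $I_\omega=I_{\lambda_1}\cdots I_{\lambda_r}$. Both are the identity for the empty word, and $I_\omega=0$ if $r>N$.

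For scalar $Y$ we have
$$\|(I_\lambda Y)_i\|_{L^2}^2\le\Delta\sum_{s=k}^{i-1}\|Y_s\|_{L^2}^2.$$
This follows from orthogonality if $a\ge1$, and from the Cauchy–Schwarz inequality if $a=0$. When $a=0$, the triangle inequality gives the same estimate without the squares. Iterating and using $\Delta^r\binom Nr\le1/r!$, we obtain
$$\max_i\|(I_\omega Y)_i\|_{L^2}\le(|\omega|!)^{-\kappa}\max_i\|Y_i\|_{L^2}. \tag{7}$$

Let $X_i=\sum_{s=k}^{i-1}(b^{m_s}(u_s)\Delta+\sigma^{m_s}(u_s)w_s)$. Then $\|y^TX_i\|_{L^2}\le2h_{\mathcal K}(y)$ for every $y\in\mathbb R^n$. The Euler scheme reads $\xi=x+X+\sum_\lambda A_\lambda I_\lambda\xi$, and iteration gives the finite expansion
$$\xi_i=\sum_\omega A_\omega\big(S_i^\omega x+X_i^\omega\big),\qquad S^\omega=I_\omega1,\quad X^\omega=I_\omega X. \tag{8}$$

Let $\chi$ be any random variable with $|\chi|\le1$, and put $\pi=(|\omega|!\,|\omega'|!)^{-\kappa}$. By (7),
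$$|\mathbf E[\chi S_i^\omega S_i^{\omega'}]|\le\pi,\qquad |y^T\mathbf E[\chi S_i^\omega X_i^{\omega'}]|\le2\pi h_{\mathcal K}(y)\quad\forall y.$$
By the separation theorem, the second inequality means that $\mathbf E[\chi S_i^\omega X_i^{\omega'}]\in2\pi\mathcal K$.

Now let $q(x)=x^TQx+\beta^Tx+c$ be one of the $M+J$ functions $L^m,\psi_j$. Its contribution to (3) is a combination of terms $\mathbf E[\chi q(\xi_i)]$, with indicators $\chi$ and nonnegative weights of sum at most one. By (8), the nonconstant part of such a term is
$$\sum_{\omega,\omega'}\Big(\mathbf E[\chi S_i^\omega S_i^{\omega'}]\,x^TA_\omega^TQA_{\omega'}x+2x^TA_\omega^TQA_{\omega'}\mathbf E[\chi S_i^\omega X_i^{\omega'}]\Big)+\sum_\omega\mathbf E[\chi S_i^\omega]\,\beta^TA_\omega x.$$
The matrices do not depend on $z$ or $i$. By convexity, the weighted sums of the expectations remain in the intervals and multiples of $\mathcal K$ found above.

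Group the terms by total word length $r$. There are at most $(r+1)((\nu+1)M)^r$ pairs of words of total length $r$. For each pair, $\pi\le2^r(r!)^{-\kappa}$ and $\|A_\omega^TQA_{\omega'}\|\le\Lambda^{r+1}$. The terms containing $\beta$ are bounded in the same way. Finally, (2) gives $|g_k^N(0,z)|\le C$, so the constant term adds one more interval at $r=0$. ∎

**Lemma 3.2:** For all $\eta>0$,
$$\log\mathcal N(\mathcal K,\eta)\le C\eta^{-\gamma}. \tag{9}$$
One may always take $\gamma=2$. If $l_0<\infty$ and $p\ge1$, one may take $\gamma=2p/(p+2)$. If $l_0<\infty$ and $p=0$, then $\mathcal K$ spans a space of dimension at most $M(l_0+1)$.

*Proof:* Let $G$ be a standard Gaussian vector in $\mathbb R^n$. For a nonzero matrix $R$ with $n$ rows, diagonalization and Jensen's inequality give
$$\mathbf E\exp\big(|R^TG|^2/(4\|R\|_{HS}^2)\big)\le\sqrt2.$$
Hence the processes $u\mapsto|\sigma^m(u)^TG|$ and $u\mapsto|b^m(u)^TG|$ have subgaussian values of size $C$ and subgaussian increments of size $C|u-u'|$. Since $U\subset[0,1]^p$, Dudley's chaining bound [13, Chapter 11] gives $\|h_{\mathcal K}(G)\|_{L^2}\le C$. Sudakov's inequality [13, Chapter 3] states that
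$$\eta\sqrt{\log\mathcal N(\mathcal K,\eta)}\le C\,\mathbf Eh_{\mathcal K}(G).$$
This proves (9) with $\gamma=2$.

Suppose $l_0<\infty$. Let $\mathcal A$ consist of the vectors $b^m(u)$, the columns of the matrices $\sigma^m(u)$, and their negatives. Then $\mathcal K\subset\sqrt{l_0}\,\overline{\mathrm{conv}}\,\mathcal A$, which proves the assertion for $p=0$.

For $p\ge1$ we use the convex hull theorem [16, Theorem 2.6.9]; see also [4], [6]. Suppose a class of random variables has an envelope of $L^2$ norm at most $C_0$, and $L^2$ covering numbers at most $C_0\eta^{-p}$ for $\eta\le1$. The theorem says that the logarithms of the covering numbers of its closed convex hull are at most $C_1\eta^{-2p/(p+2)}$, where $C_1$ depends only on $C_0$ and $p$. We apply it to the image of $\mathcal A$ under the isometry $y\mapsto y^TG$. An envelope is $h_{\mathcal K}(G)$, and the covering hypothesis follows from (H1) and (H3). ∎

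**Proposition 3.3:** Uniformly over $\mathcal P$, $N$ and $k$, we have $\log\mathcal N(\mathcal G_k,\varepsilon)\le C\varepsilon^{-\gamma}$, with $\gamma$ as in Lemma 3.2. If $l_0<\infty$ and $p=0$, then, with the same uniformity,
$$\log\mathcal N(\mathcal G_k,\varepsilon)\le\exp\Big[\Big(\frac{\log((\nu+1)M)}{\kappa}+o(1)\Big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big].$$

*Proof:* The factorial in (6) implies that, for each $s>0$, the sum $\sum_rn_ra_r^s$ is bounded uniformly in $N$. Put $\Sigma=\sum_rn_ra_r^{1/2}$, and cover each $a_r\mathcal C_{r,\alpha}$ by balls of radius $\varepsilon a_r^{1/2}/\Sigma$. The sums of the centers form an $\varepsilon$-net of (6). The interval $[-1,1]$ also satisfies (9), so
$$\log\mathcal N(\mathcal G_k,\varepsilon)\le C\sum_rn_r\big(\Sigma a_r^{1/2}/\varepsilon\big)^\gamma\le C\varepsilon^{-\gamma}.$$

For the second assertion, the part of (6) with $r>r_0$ has radius at most $C^{r_0+1}(r_0!)^{-\kappa}$. By Stirling's formula, this is at most $\varepsilon/2$ for some
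$$r_0=(\kappa^{-1}+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon).$$
The remaining part has radius at most $C$. By Lemma 3.2, it lies in a subspace of dimension $d_0\le C(r_0+1)^2((\nu+1)M)^{r_0}$. A volume comparison covers it by $(C/\varepsilon)^{d_0}$ balls of radius $\varepsilon/2$, and the claim follows. ∎

## IV. Pruned Distributed Dynamic Programming

Call a subset of $\mathcal Q$ $\eta$-separated if its distinct elements are more than $\eta$ apart. An $\eta$-separated subset of $\mathcal G_k$ has at most $\mathcal N(\mathcal G_k,\eta/2)$ elements. A maximal $\eta$-separated subset of any set is an $\eta$-net of that set.

**Proposition 4.1:** The number $K^+$ satisfies the upper bounds of Theorem 2.1. Moreover, for every problem in $\mathcal P$ and every $t\in[0,1]$, there are at most $K^+(\varepsilon)$ functions $q_i\in\mathcal Q$ such that
$$0\le\min_iq_i(x)-V(t,x)\le\varepsilon(1+|x|^2)\qquad\forall x\in\mathbb R^n.$$
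In particular, $K^-(2\varepsilon)\le K^+(\varepsilon)$.

*Proof:* Take a maximal $\varepsilon$-separated subset of $\mathcal G_k$, and one strategy for each of its elements. By (4), these strategies satisfy (5). Their number is bounded by Proposition 3.3.

Now fix the problem, and choose $k_N$ with $k_N/N\to t$. For each $N$, list $K^+(\varepsilon)$ elements of $\mathcal G_{k_N}$ satisfying (5), with repetitions if necessary. By Lemma 3.1 they are bounded in the finite-dimensional space $\mathcal Q$. Pass to a subsequence along which they all converge, and use the convergence in (4). ∎

Since Proposition 3.3 controls the whole of $\mathcal G_k$, it also applies when terms are discarded at every step. For finite $\mathcal S\subset\mathcal Q$, let $\mathcal T\mathcal S$ be the result of one step of the IDDPP. It consists of the functions
$$x\mapsto L(x,u,m)\Delta+\mathbf E\,q_{w_k}\big(x+f^\Delta(x,u,m,w_k)\big),$$
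where $u\in U$, $m\in\mathcal M$, and $w\mapsto q_w\in\mathcal S$ is Borel.

**Theorem 4.2:** Assume (H1)–(H3), and let $\eta>0$. Put $\mathcal S_N=\{\psi_1,\dots,\psi_J\}$. For $k<N$, let $\mathcal S_k$ be any maximal $\eta$-separated subset of $\mathcal T\mathcal S_{k+1}$. Then, for $k<N$,
$$|\mathcal S_k|\le\mathcal N(\mathcal G_k,\eta/2)\le\exp(C\eta^{-2}),$$
$$0\le\min_{q\in\mathcal S_k}q(x)-V^N(t_k,x)\le C(N-k)\eta\,(1+|x|^2).$$

*Proof:* An initial action, followed by a Borel choice among finitely many strategies in $Z_{k+1}$, is a strategy in $Z_k$. Hence $\mathcal S_k\subset\mathcal G_k$ by induction. This proves the bound on $|\mathcal S_k|$ and the nonnegativity of the error.

Let $W_k=\min_{q\in\mathcal S_k}q$. For fixed $x,u,m$, the choice of a minimizing $q_w$ can be made Borel in $w$. Thus the pointwise infimum of $\mathcal T\mathcal S_{k+1}$ is $FW_{k+1}$, and
$$W_k\le FW_{k+1}+\eta(1+|x|^2).$$
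Put $e_k=\sup_x(W_k(x)-V^N(t_k,x))/(1+|x|^2)$. By (2), $e_k\le(1+C\Delta)e_{k+1}+\eta$. Since $e_N=0$, it follows that $e_k\le C(N-k)\eta$. ∎

## V. Lower Bounds for Quadratic Forms

We begin with a criterion that forces any expansion to be large. For $\theta\in\mathbb R^D$, write $|\theta|_D=|\theta|/\sqrt D$.

**Lemma 5.1:** Let $0<\rho\le1$, $\eta_0=\rho^2/128$ and $a>0$. Let $\Phi:\mathbb R^D\to\mathbb R^n$ be linear and map $[-1,1]^D$ into the unit ball, and let $P$ be a quadratic polynomial on $\mathbb R^D$. Suppose that $G(\theta)=(P(\theta)-V(0,\Phi\theta))/a$ satisfies
$$G(\theta)\le|\theta|_D+\eta_0\quad(\theta\in[-1,1]^D),\qquad G(s\theta)\ge\rho s-\eta_0\quad(\theta\in\{\pm1\}^D,\ 0\le s\le1).$$
If $q_1,\dots,q_K\in\mathcal Q$ and $|\min_iq_i-V(0,\cdot)|\le\eta_0a$ on the unit ball, then $K\ge\exp(\rho^4D/32)$.

*Proof:* The quadratics $\tilde q_i=(P-q_i\circ\Phi)/a$ satisfy $|\max_i\tilde q_i-G|\le\eta_0$ on the cube. Put $s=\rho/8$, so that $\eta_0=\rho s/16$. The sets
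$$\Theta_i=\{\theta\in\{\pm1\}^D:\tilde q_i(s\theta)\ge\rho s-2\eta_0\}$$
cover $\{\pm1\}^D$.

Suppose that $\theta,\theta'\in\Theta_i$ agree in at most $\rho^2D/4$ coordinates. The vectors $\theta_\pm=(\theta\pm\theta')/2$ have disjoint supports, and $|\theta_+|_D\le\rho/2$. For $|t|\le1$ the points $s\theta_+\pm t\theta_-$ lie in the cube, and for some $\lambda\in\mathbb R$,
$$\varphi(t):=\tfrac12\big[\tilde q_i(s\theta_++t\theta_-)+\tilde q_i(s\theta_+-t\theta_-)\big]=\varphi(0)+\lambda t^2.$$
We have
$$\varphi(0)\le\rho s/2+2\eta_0,\qquad\varphi(s)\ge\rho s-2\eta_0\ge0,\qquad\varphi(1)\le1+2\eta_0.$$
The first two inequalities give $\lambda\ge\rho/(4s)=2$. Then $\varphi(1)\ge2(1-s^2)\ge63/32$, which contradicts the third.

Thus the Hamming distance between $\Theta_i$ and $-\Theta_i$ exceeds $\rho^2D/4$. By the bounded differences inequality, two subsets of $\{\pm1\}^D$ at Hamming distance $t$ have uniform measures whose product is at most $\exp(-t^2/D)$. Each $\Theta_i$ therefore has measure at most $\exp(-\rho^4D/32)$. ∎

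By Proposition 4.1, it remains to prove the lower bounds of Theorem 2.1 for $K^-$. This function is nonincreasing. Modes and terminal forms that an example does not use are filled in by repetition.

*Proof of Theorem 2.1(a):* Take the state $(x,y)\in\mathbb R^D\times\mathbb R^D$, with $l=D$ and
$$dx=0,\qquad dy=D^{-1/2}dB,\qquad L=|x|^2+|y|^2,\qquad\psi_\pm=|x\pm y|^2.$$
The noise coefficient has Hilbert–Schmidt norm one, and
$$V(0,(x,0))=2|x|^2+\tfrac32-a|x|,\qquad a=2\sqrt{2/(\pi D)}.$$
Lemma 5.1 applies with $\Phi\theta=(\theta/\sqrt D,0)$, $G(\theta)=|\theta|_D$ and $\rho=1$. Hence $K^-(cD^{-1/2})\ge e^{D/32}$ for every $D$. ∎

With scalar noise, we will use the cost to make the control track a Gaussian process. The next lemma shows that nearly optimal tracking almost determines the control.

**Lemma 5.2:** Let $y_s$ be a continuous adapted process in $\mathbb R^d$ whose coordinates have densities bounded by $C_0s^{-1/2}$. Consider a product grid of spacing $h$, with at most $1/h$ points on each side. Let $v_s^*$ be the grid point nearest to $y_s$, with ties broken by a fixed rule. For a grid-valued control $v$, put
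$$R(v)=\mathbf E\int_0^1\big(|v_s-y_s|^2-|v_s^*-y_s|^2\big)ds.$$
Then
$$\mathbf E\int_0^1\mathbf 1_{\{v_s\ne v_s^*\}}ds\le C_1h^{-1}R(v)^{1/2},$$
where $C_1$ depends only on $d$ and $C_0$.

*Proof:* Let $t>0$. Consider the times at which some coordinate of $y_s$ is within $th$ of a midpoint between consecutive grid values. Their expected measure is at most $4dC_0t$. At all other times, $v_s\ne v_s^*$ implies that the integrand in $R(v)$ is at least $2th^2$. The left side is therefore at most $4dC_0t+R(v)/(2th^2)$. Now optimize over $t$. ∎

*Proof of Theorem 2.1(b):* Put $d=2p+3$, and let $H$ be a large integer. In the cube $\mathsf C=[1/(2\sqrt d),1/\sqrt d]^d$, take the uniform grid with $H+2$ points on each side. Its spacing is $h=1/(2\sqrt d(H+1))$, and it has $D=H^d$ interior points. Assign to these points $v$ the distinct standard basis vectors $e(v)$ of $\mathbb R^D$. For boundary points put $e(v)=0$.

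Let $\delta=(H+2)^{-d/p}$. Choose $U\subset[0,1]^p$ consisting of $(H+2)^d$ points at mutual distances at least $\delta$, and label its elements by the grid points $v$. The state is $\xi=(x,x',Y,Y')\in\mathbb R^D\times\mathbb R^D\times\mathbb R^d\times\mathbb R^d$. With scalar $B$, let
$$dx=0,\quad dx'=\delta e(v_s)\,dB,\quad dY^1=dB,\quad dY^{i+1}=Y^i\,ds\ \ (1\le i<d),\quad dY'=\delta v_s\,ds,$$
$$L=|\xi|^2+\delta|v|^2,\qquad\psi_\pm=|x\pm x'|^2+|Y-Y'|^2.$$
Every control-dependent coefficient has size at most $\delta$, and is therefore $2$-Lipschitz on $U$. Thus (H1)–(H3) hold.

Start from $\Phi\theta=(\theta/\sqrt D,0,0,0)$, with $\theta\in[-1,1]^D$, and put
$$y_s=\mathbf E[Y_1\mid\mathcal F_s]=\int_0^s\Big(\frac{(1-t)^{i-1}}{(i-1)!}\Big)_{i=1}^d\,dB_t.$$
The covariance of $y_s$ is positive definite for $s>0$. Its diagonal entries are at least $cs$, its norm is at most $Cs$, and its determinant is a polynomial in $s$. Hence Lemma 5.2 applies. Since $|y|\ge1/2$ on $\mathsf C$, the density of $y_s$ on $\mathsf C$ is at most $Cs^{-C}e^{-c/s}$, which is bounded for $0<s\le1$.

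We have $\mathbf E[Y_1^TY_1']=\delta\,\mathbf E\int_0^1y_s^Tv_s\,ds$. Expanding the squares shows that the cost of a control $v$ is
$$2|\theta|_D^2+c_H+W(v)-a_0\Gamma(\theta,v),\qquad a_0=2\delta D^{-1/2}.$$
Here $c_H$ does not depend on $\theta$ or $v$, and
$$\Gamma(\theta,v)=\mathbf E\Big|\int_0^1\theta^Te(v_s)\,dB_s\Big|\in[0,1].$$
The term $W(v)$ is $\delta R(v)$ plus the running and terminal contributions of $|x'|^2+|Y'|^2$. It does not depend on $\theta$, and
$$\delta R(v)\le W(v)\le\delta R(v)+4\delta^2.$$

A control with $R(v)>4\delta+2D^{-1/2}$ costs more than $v^*$ for every $\theta$, and may be discarded. For the remaining controls, the Itô isometry and Lemma 5.2 give
$$|\Gamma(\theta,v)-\Gamma(\theta,v^*)|^2\le Ch^{-1}(\delta+D^{-1/2})^{1/2}.$$
This tends to zero as $H\to\infty$, because $d>2p$ and $d>4$. Taking infima over these controls, at $\theta$ and at $0$, we obtain
$$\frac{V(0,0)+2|\theta|_D^2-V(0,\Phi\theta)}{a_0}=\Gamma(\theta,v^*)+o(1), \tag{10}$$
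uniformly on $[-1,1]^D$.

The points nearest to a given interior grid point form a cube in $\mathsf C$ of volume $h^d\le1/D$. The density bound and the Itô isometry therefore give $\Gamma(\theta,v^*)\le C_2|\theta|_D$.

The union of these cubes contains the cube concentric with $\mathsf C$ of half its side. Hence, for $\theta\in\{\pm1\}^D$, the integral $I=\int_0^1\theta^Te(v_s^*)\,dB_s$ satisfies $\mathbf EI^2\ge c$. Its integrand is bounded by one, so $\mathbf EI^4\le C$. By Hölder's inequality,
$$\Gamma(\theta,v^*)=\mathbf E|I|\ge(\mathbf EI^2)^{3/2}(\mathbf EI^4)^{-1/2}\ge c_2.$$

The constants $c_2\le C_2$ do not depend on $H$, and $\Gamma$ is positively homogeneous in $\theta$. By (10), Lemma 5.1 applies for large $H$ with $a=C_2a_0$ and $\rho=c_2/C_2$. Since $a_0\asymp D^{-(p+2)/(2p)}$, we obtain
$$K^-\big(cD^{-(p+2)/(2p)}\big)\ge e^{cD}.$$
Consecutive values of $D=H^d$ have bounded ratios, so the lower bound follows for all small $\varepsilon$. ∎

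*Proof of Theorem 2.1(c):* Let $r\ge M^2$ be a large integer, and put $h=r^{-1/2}$. Take a Euclidean space with orthonormal basis $e_\omega$, indexed by the words of length at most $r$ over $\mathcal M$, including the empty word $\emptyset$. Define $\Pi_me_{m\omega}=e_\omega$, and let $\Pi_m$ vanish on basis vectors whose word does not begin with $m$. Then $\|\Pi_m\|\le1$.

The state is $(x,y)$, with $x$ in this space and $y\in\mathbb R$. Let
$$dx=(\Pi_{\mu_s}-2I)x\,ds,\qquad dy=dB,$$
$$L^m=(y-mh)^2+2x^T(2I-\Pi_m)x,\qquad\psi_\pm=|x\pm e_\emptyset|^2.$$
These data satisfy (H1)–(H3), and each $L^m$ has a positive-definite Hessian.

Let $\mathcal X$ be the span of those $e_\omega$ for which $\omega$ has length $r$ and last letter $1$. Its dimension is $M^{r-1}$. Start from $(x,0)$, with $x\in\mathcal X$ and $|x|\le1$. By iteration of the linear equation, the $e_\emptyset$ coordinate at time one is $e^{-2}S(x,\mu)$, where
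$$S(x,\mu)=\int_{0<s_1<\dots<s_r<1}x_{\mu_{s_1}\cdots\mu_{s_r}}\,ds_1\cdots ds_r.$$
Along a trajectory, the second term of $L^m$ equals $-d|x_s|^2/ds$. The total cost is therefore
$$|x|^2+c_r+R(\mu)-2e^{-2}\mathbf E|S(x,\mu)|.$$
Here $c_r$ does not depend on $x$ or $\mu$, and $R$ is the functional of Lemma 5.2 for $y_s=B_s$ and the grid $\{h,\dots,Mh\}$. Let $\mu^*$ be the nearest-point control, and put
$$\Gamma(x)=2e^{-2}\mathbf E|S(x,\mu^*)|.$$

We have
$$|S(x,\mu)|\le\frac1{r!},\qquad|S(x,\mu)-S(x,\mu^*)|\le\frac{2r}{r!}\int_0^1\mathbf 1_{\{\mu_s\ne\mu_s^*\}}ds.$$
Controls with $R(\mu)>1/r!$ cost more than $\mu^*$. Applying Lemma 5.2 to the others gives
$$\big|V(0,(x,0))-|x|^2-c_r+\Gamma(x)\big|\le Cr^{3/2}(r!)^{-3/2}. \tag{11}$$

We next show that, for a constant $c_3>0$ independent of $r$,
$$\Gamma(x)\ge a|x|\quad\text{on }\mathcal X,\qquad a=(c_3/r)^r. \tag{12}$$
Fix a word $\omega=\omega_1\cdots\omega_r$, and put $\beta_0=0$. For $i=1,\dots,r$, let $\alpha_i$ be the first time after $\beta_{i-1}$ at which $B=\omega_ih$. Let $\beta_i$ be the first subsequent time at which $|B-\omega_ih|=h/2$. Finally, let $\alpha_{r+1}$ be the first time after $\beta_r$ at which $B=Mh$. On $[\alpha_i,\beta_i)$ we have $\mu^*=\omega_i$. Write $\tau_i=\beta_i-\alpha_i$.

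Let $\mathcal D$ be generated by the pieces of $B$ on $[\beta_{i-1},\alpha_i]$, $1\le i\le r+1$, and on $[\alpha_{r+1},\infty)$, each with its clock reset to zero. For a Brownian motion started at the center of an interval, the exit time and the exit side are independent, by symmetry. The strong Markov property therefore shows that the $\tau_i$ are independent of one another and of $\mathcal D$. Each is distributed as $h^2$ times the exit time from $(-1/2,1/2)$.

Let $E_0\in\mathcal D$ be the event that every $\alpha_i-\beta_{i-1}$ is at most $1/(4r)$, and that the last piece stays above $(M-\frac12)h$ for one unit of time. Let $E_1$ be the event that every $\tau_i$ is at most $1/(4r)$. Each passage covers a distance at most $Mh$, and $1/(4r)=h^2/4$. The condition on the last piece has probability at least $ch$. By scaling and the strong Markov property,
$$\mathbf P(E_0\cap E_1)\ge c^r.$$

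On $E_0\cap E_1$ we have $\alpha_{r+1}\le1$, and $\mu^*=M$ on $[\alpha_{r+1},1]$. Consequently,
$$S(x,\mu^*)=e_\emptyset^T\,e^{(1-\alpha_{r+1})\Pi_M}\,G_{r+1}\,e^{\tau_r\Pi_{\omega_r}}G_r\cdots e^{\tau_1\Pi_{\omega_1}}G_1\,x.$$
Here $G_i$ is the transition matrix of $\dot x=\Pi_{\mu^*}x$ over the $i$th passage. It is $\mathcal D$-measurable, and $G_i-I$ strictly shortens words.

The factor $e^{(1-\alpha_{r+1})\Pi_M}$ may be omitted. Indeed, it acts on a vector supported on the empty word and on words ending in $1$, and $M\ne1$. What remains is a polynomial $P_0(\tau_1,\dots,\tau_r)$ with $\mathcal D$-measurable coefficients. Since only $r$ letters can be removed, its total degree is at most $r$, and the coefficient of $\tau_1\cdots\tau_r$ is exactly $x_\omega$.

Let $\tau^0,\tau^1$ be independent vectors, each having the law of $(\tau_1,\dots,\tau_r)$ conditioned on $E_1$. This is a product law. Every other monomial of $P_0$ omits some variable, so taking one difference in each variable gives
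$$\sum_{j\in\{0,1\}^r}(-1)^{j_1+\dots+j_r}P_0(\tau_1^{j_1},\dots,\tau_r^{j_r})=x_\omega\prod_{i=1}^r(\tau_i^0-\tau_i^1).$$
All $2^r$ arguments on the left have the same law, and $\mathbf E|\tau_i^0-\tau_i^1|=c/r$ by scaling. For each fixed value of the coefficients, it follows that
$$2^r\,\mathbf E|P_0(\tau^0)|\ge(c/r)^r|x_\omega|.$$
Multiplying by $\mathbf P(E_0\cap E_1)$ gives $\Gamma(x)\ge(c/r)^r|x_\omega|$, with a smaller $c$. Some $\omega$ has $|x_\omega|\ge M^{-r/2}|x|$, and (12) follows.

Thus $\Gamma$ is a norm, and $(\mathcal X,\Gamma)$ is isometric to a subspace of $L^1$. By the theorem of Figiel, Lindenstrauss and Milman [7] for spaces of cotype two, every $d$-dimensional subspace of $L^1$ contains a subspace of dimension at least $cd$ that is $2$-isomorphic to a Euclidean space, with $c$ absolute. Hence there are $D\ge cM^{r-1}$ and a linear map $\Phi_0:\mathbb R^D\to\mathcal X$ such that
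$$\tfrac12a|\theta|_D\le\Gamma(\Phi_0\theta)\le a|\theta|_D.$$

By (12), $\Phi_0$ maps $[-1,1]^D$ into the unit ball. The right side of (11) is $o(a)$. For large $r$, Lemma 5.1 therefore applies with $\Phi\theta=(\Phi_0\theta,0)$ and $\rho=1/2$, and gives
$$\log K^-\big(\eta_0(c_3/r)^r\big)\ge cM^{r-1}.$$
The largest $r$ with $\eta_0(c_3/r)^r\ge\varepsilon$ is $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$. This completes the proof of Theorem 2.1. ∎

Lemma 5.1 also accounts for the restrictions placed on the class $\mathcal P$.

**Proposition 5.3:** Let $\Lambda\ge10$ and $J\ge2$. Suppose that one of $\nu$, $p$, $J$ is allowed to be arbitrary, or that $\sigma^m$ is bounded only in operator norm. Then there are problems of arbitrarily large dimension $n$ for which a fixed accuracy on the unit ball requires $e^{cn}$ quadratics.

*Proof:* Take zero running cost, a constant state component $x\in\mathbb R^D$, and a second component $y$ started at zero. The four cases are covered, in order, by the following examples.

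1. If $dy=x^TdB$ and $\Psi=-|y|$, the value is $-\sqrt{2/\pi}\,|x|$.
2. If $dy=u\,ds$ with $|u|\le1/2$, and $\Psi=x^Ty$, the value is $-|x|/2$. A translation puts the control set in $[0,1]^D$.
3. If there are no dynamics and $\Psi=\min_{\theta\in\{\pm1\}^D}\theta^Tx/\sqrt D$, the value is $-\sum_i|x_i|/\sqrt D$.
4. If $dy=dB$ and $\Psi=-|x^Ty|$, the value is $-\sqrt{2/\pi}\,|x|$.

In each case, Lemma 5.1 applies with $x=\theta/\sqrt D$, $P=0$, $\rho=1$ and an absolute constant $a$. ∎

The first example satisfies the hypotheses of [12, Theorem 4.3] with absolute constants. That theorem therefore has no dimension-free finite form in its full generality.

Our estimates concern the number of terms retained. They do not bound the work needed to select those terms, or the time-discretization error, for which see [11] in the case of bounded Lipschitz data. In Theorem 4.2, accuracy $\varepsilon$ is obtained with a tolerance $\eta$ of order $\varepsilon/N$, whereas Theorem 2.1 involves no loss in $N$. We do not know the best dependence on $N$ for expansions pruned at every step.
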